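# A Short Proof of the Perturbation Bound for the Best Multilinear Rank Approximation of a Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity of the best rank-$(p,q,r)$ approximation of a real third order tensor is studied at a local maximum of the associated problem on three Grassmann manifolds. It is assumed that the Hessian is nonsingular and that the core tensor has full multilinear rank. Eldén and Savas bounded the first order change of the subspaces in terms of a generalized gap and a condition number $\kappa$ of the core. A short proof of their theorem is given, in which the linearized stationarity equation is tested against its own solution. The argument replaces $\kappa$ by $\sqrt\kappa$, and a dimension-dependent constant by 2. An example shows that the exponent $1/2$ cannot be lowered, even at a global maximum.

**Key words.** tensor, multilinear rank, best rank-$(p,q,r)$ approximation, perturbation theory, Grassmann manifold, condition number

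**AMS subject classifications.** 65F99, 65K10, 15A69, 14M15, 47A55

## 1. Introduction

Approximation of a tensor $\mathcal A\in\mathbb R^{l\times m\times n}$ by one of multilinear rank at most $(p,q,r)$ is a basic tool of data compression and multiway analysis; see the survey [8]. In the Frobenius norm it amounts to solving [4, 6]

$$
\max_{X,Y,Z}\ \Phi(X,Y,Z),\qquad \Phi(X,Y,Z)=\tfrac12\|\mathcal A\cdot(X,Y,Z)\|^2, \tag{1.1}
$$

over matrices with $p$, $q$, and $r$ orthonormal columns. Only the column spaces matter, so (1.1) is a problem on a product of three Grassmann manifolds.

The effect of a perturbation $\mathcal A+\mathcal E$ was analyzed to first order by De Lathauwer [3] and by Eldén and Savas [7]. The main result of the latter paper [7, Theorem 5.3] is that the first order displacement $\bar D$ of a local maximum satisfies

$$
\|\bar D\|\le \frac{c\,\kappa}{\gamma}\,\bigl(\|\mathcal E_0\|+\|\mathcal E_x\|+\|\mathcal E_y\|+\|\mathcal E_z\|\bigr). \tag{1.2}
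$$

Here $\mathcal E_0,\dots,\mathcal E_z$ are four blocks of $\mathcal E$, the number $\kappa\ge1$ measures the conditioning of the core tensor, $\gamma$ generalizes the gap between singular values, and $c$ depends on $l,m,n$. The right-hand side is finite when the core has full multilinear rank and the Hessian is nonsingular. Under these assumptions we prove

$$
\|\bar D\|\le \frac{2\sqrt\kappa}{\gamma}\,\epsilon,\qquad 
\epsilon=\bigl(\|\mathcal E_0\|^2+\|\mathcal E_x\|^2+\|\mathcal E_y\|^2+\|\mathcal E_z\|^2\bigr)^{1/2}, \tag{1.3}
$$

which implies (1.2) with $c=2$.

The proof in [7], the only one known to us, starts from the nine blocks of the Hessian and expands the perturbed gradient term by term. It then orthogonalizes and orders the slices of the tensor, factors the diagonal blocks of the Hessian into Sylvester operators, and estimates the effect of the inverse of one factor on the right-hand side. We need none of these steps. The perturbation enters through a single tensor, whose norm is bounded by the second order condition. The Cauchy–Schwarz inequality then gives (1.3).

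Several ingredients are borrowed. Curtef, Dirr, and Helmke [2] treat (1.1) by means of projectors and commutators. The restriction of the Hessian to one mode is used both there and in [7, section 4.2]. Testing a definite equation against its solution is the classical energy estimate. In related work, Breiding and Vannieuwenhoven [1] express the condition number of a general Riemannian approximation problem through its Hessian, and Luo et al. [9] give perturbation bounds for orthogonal iteration applied to a low rank tensor plus noise. We do not use their results.

Section 2 fixes the notation, and section 3 contains the expansion of $\Phi$ and the definitions of $\kappa$ and $\gamma$. The one lemma that we need is proved in section 4. In section 5 we prove (1.3) and show that the exponent of $\kappa$ is optimal.

## 2. Tensor concepts and notation

Our notation is close to that of [7]. For tensors, matrices, and triples of matrices, $\langle\cdot,\cdot\rangle$ is the sum of the products of corresponding elements, and $\|\cdot\|$ is the associated norm. The *fibers* of a tensor are the vectors obtained by fixing all indices but one. The *matricization* in a mode has the fibers of that mode as its columns. We label the three modes by $\nu=x,y,z$.

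The tensor $\mathcal B\cdot(X,Y,Z)$ is obtained by multiplying the fibers of $\mathcal B$ in the three modes by $X^{\mathsf T}$, $Y^{\mathsf T}$, and $Z^{\mathsf T}$, respectively. If only the mode-$\nu$ fibers are multiplied, by $M^{\mathsf T}$, we write $\mathcal B\cdot(M)_\nu$.

Let $1\le p\le l$, $1\le q\le m$, $1\le r\le n$, and $(p,q,r)\ne(l,m,n)$. We single out four disjoint blocks of a tensor $\mathcal B=(b_{ijk})$:

$$
\begin{aligned}
\mathcal B_0&:\ i\le p,\ j\le q,\ k\le r, &\qquad \mathcal B_x&:\ i>p,\ j\le q,\ k\le r,\\
\mathcal B_y&:\ i\le p,\ j>q,\ k\le r, &\qquad \mathcal B_z&:\ i\le p,\ j\le q,\ k>r.
\end{aligned}
$$

Empty blocks are allowed. The orthogonal projector that keeps block $0$ and sets all other elements to zero is denoted $\mathbf P$.

## 3. Best rank-$(p,q,r)$ approximation

Let $(X,Y,Z)$ be a local maximum of (1.1). After an orthogonal change of basis in each mode, applied to both $\mathcal A$ and $\mathcal E$, all three matrices have the form $\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$. The *core tensor* is then $\mathcal F=\mathcal A_0$, and we put $\mathcal F_\perp^\nu=\mathcal A_\nu$. The mode-$\nu$ matricizations of $\mathcal F$ and $\mathcal F^\nu_\perp$, with the same column ordering, are denoted $F_\nu$ and $G_\nu$.

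**3.1. Gradient and Hessian in local coordinates.** Let $\bar D=(D_x,D_y,D_z)$ be a triple of matrices of dimensions $(l-p)\times p$, $(m-q)\times q$, and $(n-r)\times r$. We assign to it the point represented by the three matrices

$$
e^{\Omega_\nu}\begin{bmatrix}I\\0\end{bmatrix}=\begin{bmatrix}I\\D_\nu\end{bmatrix}+O(\|D_\nu\|^2),\qquad 
\Omega_\nu=\begin{bmatrix}0&-D_\nu^{\mathsf T}\\D_\nu&0\end{bmatrix}. \tag{3.1}
$$

This defines local coordinates around $(X,Y,Z)$, in which the lines $t\bar D$ are the Grassmann geodesics [5]. Define operators on tensors by

$$
\mathbf S_\nu\mathcal B=\mathcal B\cdot(\Omega_\nu)_\nu,\qquad \mathbf S=\mathbf S_x+\mathbf S_y+\mathbf S_z .
$$

They are skew-adjoint and depend linearly on $\bar D$. The $\mathbf S_\nu$ commute, since they act in different modes, so $e^{\mathbf S}\mathcal B=\mathcal B\cdot(e^{\Omega_x},e^{\Omega_y},e^{\Omega_z})$. For a data tensor $\mathcal B$ the objective function is therefore

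$$
\begin{aligned}
\phi(\bar D,\mathcal B)&=\tfrac12\|\mathbf Pe^{\mathbf S}\mathcal B\|^2\\
&=\tfrac12\|\mathbf P\mathcal B\|^2+\langle\mathbf P\mathcal B,\mathbf S\mathcal B\rangle
+\tfrac12\bigl(\|\mathbf{PS}\mathcal B\|^2-\langle\mathbf{SP}\mathcal B,\mathbf S\mathcal B\rangle\bigr)+O(\|\bar D\|^3).
\end{aligned} \tag{3.2}
$$

The Grassmann Hessian of $\Phi$, as used in [7], is the self-adjoint operator $\widehat{\mathbf H}$ that gives the second derivative along geodesics. Thus

$$
\langle\bar D,\widehat{\mathbf H}\bar D\rangle=\|\mathbf{PS}\mathcal A\|^2-\langle\mathbf{SP}\mathcal A,\mathbf S\mathcal A\rangle. \tag{3.3}
$$

At a local maximum this form is nonpositive.

**3.2. Conditioning of the core and the gap.** Following [7], put[^1]

$$
\Lambda^\nu=(F_\nu F_\nu^{\mathsf T})^{1/2},\qquad \Lambda_\perp^\nu=(G_\nu G_\nu^{\mathsf T})^{1/2},\qquad 
(\mathbf L\bar D)_\nu=\Lambda_\perp^\nu D_\nu+D_\nu\Lambda^\nu .
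$$

Let $\lambda_{\max}$ and $\lambda_{\min}$ be the largest and the smallest of all the eigenvalues of $\Lambda^x,\Lambda^y,\Lambda^z$. The core has full multilinear rank precisely when $\lambda_{\min}>0$, and then we set $\kappa=\lambda_{\max}/\lambda_{\min}$.

Write $\bar D\Lambda=(D_x\Lambda^x,D_y\Lambda^y,D_z\Lambda^z)$. In the semidefinite ordering we have $\Lambda_\perp^\nu\succeq0$, $\Lambda^\nu\succeq\lambda_{\min}I$, and $\Lambda^\nu\succeq(\Lambda^\nu)^2/\lambda_{\max}$. Hence $\langle\bar D,\mathbf L\bar D\rangle$ is at least $\lambda_{\min}\|\bar D\|^2$ and at least $\|\bar D\Lambda\|^2/\lambda_{\max}$. Taking the geometric mean,

$$
\langle\bar D,\mathbf L\bar D\rangle\ge\kappa^{-1/2}\,\|\bar D\|\,\|\bar D\Lambda\|. \tag{3.4}
$$

The self-adjoint operator $\mathbf L$ is thus positive definite. The *gap* $\gamma$ is the smallest modulus of an eigenvalue of $\mathbf L^{-1/2}\widehat{\mathbf H}\mathbf L^{-1/2}$, and it is positive precisely when $\widehat{\mathbf H}$ is nonsingular. Since these eigenvalues are nonpositive,

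$$
\gamma\,\langle\bar D,\mathbf L\bar D\rangle\le-\langle\bar D,\widehat{\mathbf H}\bar D\rangle. \tag{3.5}
$$

[^1]: In [7] the bases are chosen so that $\Lambda^\nu$ and $\Lambda^\nu_\perp$ are diagonal. This choice does not affect any of the quantities in (1.2) and (1.3).

## 4. Optimality conditions

The perturbation will enter only through its inner product with the tensor

$$
\mathcal W(\bar D)=(\mathbf{PS}-\mathbf{SP})\mathcal A .
$$

The second order condition, applied to one mode at a time, shows that the size of this tensor is controlled by the core.

**LEMMA 4.1.** *At a local maximum, $\mathcal W(\bar D)$ vanishes outside the blocks $0,x,y,z$, and $\|\mathcal W(\bar D)\|\le2\|\bar D\Lambda\|$ for all $\bar D$.*

*Proof.* The mode-$\nu$ fibers that meet block $0$ fill the blocks $0$ and $\nu$. For $\mathcal A$ and $\mathbf P\mathcal A$, the operator $\mathbf S_\nu$ acts on these fibers by

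$$
\Omega_\nu^{\mathsf T}\begin{bmatrix}F_\nu\\G_\nu\end{bmatrix}=\begin{bmatrix}D_\nu^{\mathsf T}G_\nu\\-D_\nu F_\nu\end{bmatrix},\qquad
\Omega_\nu^{\mathsf T}\begin{bmatrix}F_\nu\\0\end{bmatrix}=\begin{bmatrix}0\\-D_\nu F_\nu\end{bmatrix}. \tag{4.1}
$$

So $\mathbf S_\nu\mathbf P\mathcal A$ vanishes outside block $\nu$, agrees with $\mathbf S_\nu\mathcal A$ on that block, and has norm $\|D_\nu F_\nu\|=\|D_\nu\Lambda^\nu\|$. Applying (3.3) to the triple whose only nonzero component is $D_\nu$, we get

$$
\|\mathbf{PS}_\nu\mathcal A\|^2\le\langle\mathbf S_\nu\mathbf P\mathcal A,\mathbf S_\nu\mathcal A\rangle=\|D_\nu\Lambda^\nu\|^2. \tag{4.2}
$$

The four tensors $\mathbf{PS}\mathcal A$ and $\mathbf S_\nu\mathbf P\mathcal A$, $\nu=x,y,z$, occupy the four different blocks. Therefore

$$
\|\mathcal W(\bar D)\|^2=\Bigl\|\sum_\nu\mathbf{PS}_\nu\mathcal A\Bigr\|^2+\sum_\nu\|\mathbf S_\nu\mathbf P\mathcal A\|^2\le3\|\bar D\Lambda\|^2+\|\bar D\Lambda\|^2. \qquad\square
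$$

Although we will not need it, the ordering theorem [7, Theorem 4.4] can be read off as well. By (4.1), the linear term of (3.2) at $\mathcal B=\mathcal A$ is $\sum_\nu\langle D_\nu,G_\nu F_\nu^{\mathsf T}\rangle$, so $G_\nu F_\nu^{\mathsf T}=0$. Inequality (4.2) says that $\|\Lambda_\perp^\nu D_\nu\|\le\|D_\nu\Lambda^\nu\|$. Take $D_\nu=ab^{\mathsf T}$, with $a$ an eigenvector of $\Lambda_\perp^\nu$ and $b$ one of $\Lambda^\nu$. It follows that no eigenvalue of $\Lambda_\perp^\nu$ exceeds one of $\Lambda^\nu$, and the inequalities are strict if $\widehat{\mathbf H}$ is negative definite. In bases of ordered eigenvectors, the slices of $\mathcal F$ followed by those of $\mathcal F_\perp^\nu$ are thus orthogonal and ordered by norm.

## 5. Perturbation theory

**5.1. The general case.** We can now prove the main result.

**THEOREM 5.1.** *Let $(X,Y,Z)$ be a local maximum of (1.1) with $\lambda_{\min}>0$ and $\gamma>0$. There is a neighborhood of this point in which, for all sufficiently small $\mathcal E$, the problem with data $\mathcal A+\mathcal E$ has exactly one stationary point. That point is a strict local maximum with local coordinates $\bar D+O(\|\mathcal E\|^2)$, where $\bar D$ is linear in $\mathcal E$ and*

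$$
\|\bar D\|\le\frac{2\sqrt\kappa}{\gamma}\,\epsilon,
$$

*with $\epsilon$ as in (1.3). In particular, (1.2) holds with $c=2$.*

*Proof.* The function $\phi$ is smooth and $\widehat{\mathbf H}$ is negative definite. The implicit function theorem, applied to the gradient of $\phi(\cdot,\mathcal A+\mathcal E)$, gives a locally unique stationary point that depends smoothly on $\mathcal E$. It is a strict local maximum, because the Hessian remains negative definite.

Let $\bar D$ be the part of its coordinates that is linear in $\mathcal E$. By (3.2), the derivative of $\phi(\cdot,\mathcal B)$ at the origin in a direction $\bar V$ is $\langle\mathbf P\mathcal B,\mathbf S\mathcal B\rangle$, with $\mathbf S$ formed from $\bar V$. For $\mathcal B=\mathcal A+\mathcal E$, the part of this that is linear in $\mathcal E$ is

$$
\langle\mathbf P\mathcal E,\mathbf S\mathcal A\rangle+\langle\mathbf P\mathcal A,\mathbf S\mathcal E\rangle=\langle\mathcal E,\mathcal W(\bar V)\rangle .
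$$

The linearized stationarity equation is therefore

$$
-\langle\bar V,\widehat{\mathbf H}\bar D\rangle=\langle\mathcal E,\mathcal W(\bar V)\rangle\qquad\text{for all }\bar V. \tag{5.1}
$$

Take $\bar V=\bar D$. By (3.4), (3.5), (5.1), and the Cauchy–Schwarz inequality with Lemma 4.1,

$$
\frac{\gamma}{\sqrt\kappa}\,\|\bar D\|\,\|\bar D\Lambda\|
\le\gamma\langle\bar D,\mathbf L\bar D\rangle
\le-\langle\bar D,\widehat{\mathbf H}\bar D\rangle
=\langle\mathcal E,\mathcal W(\bar D)\rangle
\le2\epsilon\,\|\bar D\Lambda\| .
$$

If $\bar D\ne0$, then $\|\bar D\Lambda\|>0$, and this factor can be cancelled. $\square$

By (3.1), $\bar D$ is the triple $(\delta X,\delta Y,\delta Z)$ of [7], and (5.1) is the system in [7, Theorem 5.1]. The expansion of the perturbed core [7, Corollary 5.4] follows at once.

**COROLLARY 5.2.** *Under the assumptions of Theorem 5.1, and with the representatives (3.1), the core tensor of the perturbed problem is*

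$$
\widetilde{\mathcal F}=\mathcal F+\mathcal E_0+\sum_\nu\mathcal F_\perp^\nu\cdot(D_\nu)_\nu+O(\|\mathcal E\|^2).
$$

*Proof.* Up to $O(\|\mathcal E\|^2)$, the core is block $0$ of $e^{\mathbf S}(\mathcal A+\mathcal E)=\mathcal A+\mathcal E+\mathbf S\mathcal A+O(\|\mathcal E\|^2)$. Now use (4.1). $\square$

The number of modes was used only in the last line of the proof of Lemma 4.1. For tensors of order $d$, with $\epsilon$ formed from the corresponding $d+1$ blocks, the same proof gives Theorem 5.1 with $\sqrt{d+1}$ in place of 2.

**5.2. Sharpness.** For matrices, the sensitivity of the singular subspaces is bounded in terms of the gap alone [10, Chapter 3]. One may ask whether $\sqrt\kappa$ can be removed from Theorem 5.1. For third order tensors it cannot.

*Example 5.3.* Let $s\ge2$, $t=\sqrt{s^2-1}$, $u=s-2$, and $w=\sqrt{2s-2}$, so that $s+u=w^2$ and $s^2-u^2=2w^2$. Consider the rank-$(1,2,2)$ approximation of the $2\times3\times2$ tensor

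$$
\mathcal A(1,:,:)=\begin{bmatrix}t&0\\0&1\\0&0\end{bmatrix},\qquad
\mathcal A(2,:,:)=\begin{bmatrix}0&u\\0&0\\0&w\end{bmatrix}.
$$

The two slices are orthogonal, with squared norms $s^2$ and $s^2-w^2$. For any unit vector $X=(x_1,x_2)^{\mathsf T}$ we therefore have $2\Phi\le s^2-w^2x_2^2$. The value $s^2$ is attained at the point of section 3, which is thus a global maximum. There

$$
\Lambda^x=s,\qquad\Lambda_\perp^x=u,\qquad\Lambda^y=\Lambda^z=\operatorname{diag}(t,1),\qquad\Lambda_\perp^y=0,
$$

so $\kappa=s$. The local coordinates are $D_x=\xi$ and $D_y=[\eta_1\ \ \eta_2]$, while $D_z$ is empty. From (3.3),

$$
-\langle\bar D,\widehat{\mathbf H}\bar D\rangle=2w^2\xi^2+t^2\eta_1^2+\eta_2^2-2w\xi\eta_2 .
$$

In the ordering $(\xi,\eta_1,\eta_2)$ we have $\mathbf L=\operatorname{diag}(w^2,t,1)$ and

$$
-\mathbf L^{-1/2}\widehat{\mathbf H}\mathbf L^{-1/2}=\begin{bmatrix}2&0&-1\\0&t&0\\-1&0&1\end{bmatrix}.
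$$

Hence $\gamma=(3-\sqrt5)/2$ for every $s\ge2$.

Let the only nonzero element of $\mathcal E$ be $e_{211}=\epsilon>0$. Then (5.1) becomes $-\widehat{\mathbf H}\bar D=(\epsilon t,0,0)$, with solution $\bar D=(\epsilon t/w^2,\,0,\,\epsilon t/w)$. Consequently

$$
\|\bar D\|\ge\frac{t}{w}\,\epsilon=\sqrt{\frac{\kappa+1}{2}}\;\epsilon ,
$$

whereas Theorem 5.1 gives $\|\bar D\|\le(3+\sqrt5)\sqrt\kappa\,\epsilon$. These two bounds differ by less than a factor 8. Letting $s\to\infty$, we see that (1.2) fails if $\kappa$ is replaced by $\kappa^\alpha$ with $\alpha<1/2$, whatever the constant $c(l,m,n)$.

## 6. Conclusion and future work

At a local maximum with nonsingular Hessian and a core of full multilinear rank, the perturbation theorem of Eldén and Savas follows from the expansion (3.2), one norm estimate, and the Cauchy–Schwarz inequality. The resulting bound has an absolute constant and the optimal power of $\kappa$. We have not determined the best value of the constant. Degenerate maxima, where $\gamma=0$, lie outside the first order theory and require a different analysis.

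## References

[1] P. Breiding and N. Vannieuwenhoven, *The condition number of Riemannian approximation problems*, SIAM J. Optim., 31 (2021), pp. 1049–1077.

[2] O. Curtef, G. Dirr, and U. Helmke, *Riemannian optimization on tensor products of Grassmann manifolds: Applications to generalized Rayleigh-quotients*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 210–234.

[3] L. De Lathauwer, *First-order perturbation analysis of the best rank-$(R_1,R_2,R_3)$ approximation of a tensor*, J. Chemometrics, 18 (2004), pp. 2–11.

[4] L. De Lathauwer, B. De Moor, and J. Vandewalle, *On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1324–1342.

[5] A. Edelman, T. Arias, and S. T. Smith, *The geometry of algorithms with orthogonality constraints*, SIAM J. Matrix Anal. Appl., 20 (1998), pp. 303–353.

[6] L. Eldén and B. Savas, *A Newton–Grassmann method for computing the best multilinear rank-$(r_1,r_2,r_3)$ approximation of a tensor*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 248–271.

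[7] L. Eldén and B. Savas, *Perturbation theory and optimality conditions for the best multilinear rank approximation of a tensor*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 1422–1450.

[8] T. G. Kolda and B. W. Bader, *Tensor decompositions and applications*, SIAM Rev., 51 (2009), pp. 455–500.

[9] Y. Luo, G. Raskutti, M. Yuan, and A. R. Zhang, *A sharp blockwise tensor perturbation bound for orthogonal iteration*, J. Mach. Learn. Res., 22 (2021); arXiv:2008.02437.

[10] G. W. Stewart, *Matrix Algorithms. Vol. II: Eigensystems*, SIAM, Philadelphia, 2001.
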